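# Sharp Regret Rates for Learning from Decomposed Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** In many systems the objective is a known combination of $J$ unknown components, each of which can be measured. Wang, Wilder, Suen, Dilkina and Tambe modeled the components by Gaussian processes (GPs) and bounded the regret of their algorithm, D-GPUCB, through the maximum information gain. For Matérn kernels of smoothness $\nu$ in dimension $d$, this gives $\tilde O(T^{(\nu+d)/(2\nu+d)})$. We improve this rate for both linear and non-linear decompositions. For every linear decomposition, and for non-linear ones satisfying a monotonicity condition, we obtain expected regret $O(\sqrt T)$ with no logarithmic factor. This holds for square exponential, rational quadratic and all Matérn kernels, and it improves the best known bounds even for a single GP. For arbitrary Lipschitz decompositions of Matérn-$\nu$ components, we show that the optimal exponent of $T$ is $(\nu+d)/(2\nu+d+d/J)$.

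**Keywords:** Decomposed feedback · Gaussian process bandits · Bayesian regret

## 1 Introduction

A decision maker who controls a complex system often observes more than the final outcome. A vaccination campaign yields infection counts for every age group. A weather station reports temperature, humidity and wind speed, and a known formula turns them into a perceived temperature. Wang et al. [17] call such observations *decomposed feedback*. They fit one GP to each component and prove that D-GPUCB has, with high probability, regret

$$R_T=O\Big(\sqrt{T\beta_T\sum\nolimits_{j=1}^J B_j^2\gamma_{j,T}}\Big).\tag{1}$$

Here $\beta_T$ is a logarithmic confidence parameter, $B_j$ bounds the sensitivity of the objective to component $j$, and $\gamma_{j,T}$ is that component's maximum information gain.

The information gain measures the cost of learning a component on the whole domain. An optimizer needs accurate estimates only where the maximum might lie. In this paper we show that a GP prior keeps this region small, even when the sample paths are not differentiable.

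Our first contribution is a bound on the expected number of grid cells that contain a near-optimal point (Theorem 1). Our second is an elimination algorithm with expected regret $O(\sqrt T)$ for linear and suitably monotone decompositions (Theorem 2). Third, we lower the exponent of $T$ for all Lipschitz decompositions (Theorem 3). Finally, we prove matching lower bounds (Theorem 4). The table compares rates on the unit cube or on fine grids in it.

| Objective | Best earlier bound known to us | This paper |
|---|---|---|
| One square exponential GP | $O(\sqrt T\log\log T)$ [20] | $O(\sqrt T)$ |
| One Matérn GP, $\nu>2$ | $O(\sqrt{T\log T}\,\log\log T)$ [20] | $O(\sqrt T)$ |
| One Matérn GP, $\nu\le2$ | $\tilde O(T^{\frac{\nu+d}{2\nu+d}})$ [14, 16] | $O(\sqrt T)$ |
| Linear decomposition, Matérn | $\tilde O(T^{\frac{\nu+d}{2\nu+d}})$ [16, 17] | $O(\sqrt T)$ |
| Lipschitz decomposition, Matérn | $\tilde O(T^{\frac{\nu+d}{2\nu+d}})$ [16, 17] | $\tilde\Theta(T^{\frac{\nu+d}{2\nu+d+d/J}})$ |

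### 1.1 Additional Related Works

For a single smooth GP in one dimension, Scarlett [12] proved bounds $O(\sqrt{T\log T})$ and $\Omega(\sqrt T)$. The lower bound argument was extended to higher dimensions in [13, 20]. Iwazaki [7] and Takeno and Iwazaki [15] obtained $\tilde O(\sqrt T)$ with high probability in any dimension, the latter for all $\nu>2$.

The closest work is by Zheng [20], who proves the expected regret bounds in the first two rows of the table. That paper shows that, for these smooth priors, the expected number of cells of side $\sqrt\epsilon$ containing an $\epsilon$-optimal point is bounded. Grill et al. [6] bound the number of near-optimal points of Brownian motion, and Wang, Tan and Scarlett [18] show that its regret is $\sqrt T$ up to logarithms. Theorem 1 extends such counts to every Matérn smoothness, every dimension, arbitrary domains and decomposed objectives. Its proof is similar in spirit to the isolation lemma [11].

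Our algorithms use several known ingredients:

- Maximum-variance sampling with phased elimination appears in [10].
- Confidence levels that relax toward the horizon come from [3, 4].
- Information gain on small cubes is used in [7, 8, 20].
- Composite objectives are studied in [2], and optimism over confidence sets for the inner functions is used in [19].

We know of no earlier regret exponent that depends on $J$ in this model.

## 2 Preliminaries

### 2.1 Kernels and Cells

The sample space $\mathcal X\subset[0,1]^d$ is finite unless stated otherwise. The components $f_j\sim GP(0,k_j)$, $j\in[J]$, are independent, and $k_j(x,x)=1$. Each $k_j$ is a Matérn kernel with smoothness $\nu_j>0$, or a square exponential or rational quadratic kernel, in which case we set $\nu_j=\infty$. These are the three families used in [17].

Write $k_j(x,y)=\int e^{i\omega\cdot(x-y)}S_j(\omega)\,d\omega$. For Matérn kernels, $S_j(\omega)\asymp(1+|\omega|)^{-2\nu_j-d}$. For the other two families, $S_j$ has finite moments of all orders. In every case $S_j$ is bounded below on bounded sets. The squared norm $\|h\|^2$ in the reproducing kernel Hilbert space (RKHS) is a constant multiple of $\int|\hat h|^2/S_j$. We put

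$$\alpha_j=\min(\nu_j,2),\qquad p=d/\min\nolimits_j\alpha_j.$$

For $0<r\le1$, an *$r$-cell* is a cube $r(z+[0,1)^d)$, $z\in\mathbb Z^d$, that meets $[0,1]^d$. There are at most $(2/r)^d$ of them. We write $N_r(Y)$ for the number that meet a set $Y$.

### 2.2 Gaussian Process Regression

Let $\mu_{j,t}$ and $\sigma_{j,t}^2$ be the posterior mean and variance of $f_j$ given the history $\mathcal F_t$ of the first $t$ rounds. The noise variance of component $j$ is $\tau_j^2>0$. We use three standard facts [1, 5, 14], where $\|\cdot\|_2$ is the $L^2$ norm of a random variable.

**(F1) Dudley and Borell–TIS.** Suppose a centered GP $W$ on a cube of side $r$ satisfies $\|W(x)\|_2\le a$ and $\|W(x)-W(y)\|_2\le a(|x-y|/r)^\eta$, with $\eta>0$. Then $\mathbb E\sup|W|\le C_{d,\eta}\,a$. For any centered GP, $\mathbb E\sup|W|\le a$ implies $\Pr(\sup|W|>\lambda a)\le Ce^{-c\lambda^2}$ for all $\lambda\ge0$.

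**(F2) Cameron–Martin.** If $u_1,\dots,u_n$ are orthonormal in the RKHS of $W$, then $W=\sum_i\xi_iu_i+W^\perp$, where $\xi\sim N(0,I_n)$ is independent of $W^\perp$. For $h=\sum_is_iu_i$,
$$\Pr(W+h\in E)=\mathbb E\big[\mathbf 1\{W\in E\}\,e^{s\cdot\xi-|s|^2/2}\big].$$

**(F3) Posterior law.** Given the history at a bounded stopping time $t$, the error $f_j-\mu_{j,t}$ is a centered GP. Its covariance is the one obtained by treating the queried points as a fixed design. Its squared RKHS norm is $\|h\|^2+\tau_j^{-2}\sum_{s\le t}h(x_s)^2$.

## 3 Decomposition

### 3.1 Function Decomposition

Let $F=(f_1,\dots,f_J)$.

**Definition 1 (Lipschitz Decomposition).** The objective is $f(x)=g(x,F(x))$ for a known function $g$. There are known weights $0\le b_j(x)\le B$ such that
$$|g(x,u)-g(x,u')|\le\sum\nolimits_jb_j(x)|u_j-u'_j|,\qquad |g(x,0)-g(x',0)|\le B.$$

This covers both models of [17]. The linear decomposition $f=\sum_jg_jf_j$ has $b_j=|g_j|$. The general decomposition $f=g(f_1,\dots,f_J)$ with $|\partial_jg|\le B_j$ has $b_j=B_j$. Regret scales linearly with $g$, so **we normalize $B=1$**.

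**Definition 2 (Responsive Decomposition).** A Lipschitz decomposition is *$\kappa$-responsive* if, whenever $b_j(x)>0$, there are an index $i$ with $\alpha_i\le\alpha_j$ and a sign $s\in\{\pm1\}$ such that
$$g(x,u+sze_i)\ge g(x,u)+z\,b_j(x)/\kappa\qquad\text{for all }u\in\mathbb R^J,\ z\ge0.$$

Every linear decomposition is $1$-responsive: take $i=j$ and $s=\operatorname{sign}g_j(x)$. The weights may vanish, change sign or be discontinuous. A non-linear $g$ is $\kappa$-responsive if, for instance, $\partial_ig\ge1/\kappa$ for one component $i$ with the smallest $\alpha_i$.

### 3.2 Bandit Problem with Decomposed Feedback

In round $t$ the learner picks $x_t\in\mathcal X$ and sees every $f_j(x_t)$, each with independent $N(0,\tau_j^2)$ noise. Let $x^*$ maximize $f$, and define
$$\Delta(x)=f(x^*)-f(x),\qquad R_T=\sum\nolimits_{t\le T}\Delta(x_t),\qquad \mathcal X^\epsilon=\{x:\Delta(x)\le\epsilon\}.$$

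## 4 Problem Statement

We seek the growth in $T$ of $\mathbb ER_T$, where the expectation includes the prior. The constants $C,c>0$ may change from line to line. They depend only on $d$, $J$, the kernels, the noise levels and, when Definition 2 is assumed, $\kappa$. They never depend on $T$, $\mathcal X$ or $g$.

By Markov's inequality, our bounds also hold with probability $1-\delta$ after division by $\delta$. The improvement over (1) is in the dependence on $T$ and $\mathcal X$. We claim no improvement in $J$ or $\delta$, and (1) also applies to kernels outside our three families.

## 5 Counting Near-Optimal Cells

We group points by the influence of each component. For $m\ge1$, let
$$\mathcal X_{j,m}=\{x:2^{-m}<b_j(x)\le2^{1-m}\}.$$

**Theorem 1.** *For a $\kappa$-responsive decomposition, all $j$ and $m$, all $\epsilon\ge0$ and all $r\in(0,1]$,*
$$\mathbb E\,N_r(\mathcal X^\epsilon\cap\mathcal X_{j,m})\le C\big(1+2^m\epsilon/r^{\alpha_j}\big)^p.$$

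On an $r$-cell, $f_j$ is a polynomial of bounded degree up to an error of order $r^{\alpha_j}$. Theorem 1 therefore says that, at any accuracy, only a bounded expected number of coefficients remain to be learned.

The proof raises one component slightly on a near-optimal cell, which moves the maximizer next to that cell. The maximizer is next to only boundedly many cells, so it remains to control the likelihood ratio of the shift. For rough kernels we bound this ratio in terms of the cell count itself and solve the resulting inequality. All proofs are in the Appendix.

## 6 Algorithms and Regret Bounds

### 6.1 D-GPUCB without Information Gain

For a linear decomposition, D-GPUCB [17] queries a maximizer of
$$\sum\nolimits_jg_j\mu_{j,t-1}+\Big(\beta_t\sum\nolimits_jg_j^2\sigma_{j,t-1}^2\Big)^{1/2},\qquad \beta_t=2\log\frac{|\mathcal X|t^2\pi^2}{6\delta}.$$
Theorem 1 already improves its guarantee, for every Matérn smoothness.

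**Proposition 1.** *For a linear decomposition, D-GPUCB with $\delta=1/(2T)$ satisfies $\mathbb ER_T\le C\sqrt T\,\beta_T^{(p+3)/2}$.*

### 6.2 Decomposed GP Elimination and Its Regret

To remove the logarithms we change the algorithm. Let $w_j(x)=m2^{1-m}$ on $\mathcal X_{j,m}$, and let $w_j(x)=0$ where $b_j(x)=0$. Define
$$\mu_t(x)=g\big(x,\mu_{1,t}(x),\dots,\mu_{J,t}(x)\big),\qquad s_t(x)=\max\nolimits_jw_j(x)\sigma_{j,t}(x).$$

> **Algorithm 1: Decomposed GP Elimination**
>
> Here $t$ is the number of queries made so far. The algorithm stops after $T$ queries.
>
> 1. Set $K=\lceil\log_4T\rceil$ and $A_0=\mathcal X$. Put $\epsilon_l=2^{-l}$, $\lambda_l=K-l+1$ and $v_l=\epsilon_l/\lambda_l$.
> 2. For each phase $l=0,\dots,K$:
>    - While $\max_{A_l}s_t>v_l$, query a maximizer of $s_t$ in $A_l$ and update all $J$ posteriors.
>    - Set $A_{l+1}=\{x\in A_l:\mu_t(x)\ge\max_{A_l}\mu_t-2\epsilon_l\}$.
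> 3. Spend any remaining rounds in $A_{K+1}$.

**Theorem 2.** *For every $\kappa$-responsive decomposition, and in particular every linear one, Algorithm 1 satisfies*
$$\mathbb ER_T\le C\sqrt T.$$

Phase $l$ costs about $2^l$ times a power of $\lambda_l$. The last few phases dominate, and there $\lambda_l$ is bounded. A first mistake in phase $l$ costs only $O(T\epsilon_l)$, because all surviving points are already near-optimal.

### 6.3 General Decomposition and Its Regret

We now drop Definition 2. Assume that all kernels are Matérn with the same smoothness $\nu$; their length scales may differ. Set
$$\rho=\frac{\nu+d}{2\nu+d+d/J}.$$

> **Algorithm 2: Inflated Decomposed GP-UCB**
>
> Fix an ordering of $\mathcal X$. Put $\epsilon=T^{\rho-1}$ and $\lambda=\log(eT)$. In round $t$:
>
> 1. Compute $\zeta_t(x)=\epsilon+\lambda\max_j\sigma_{j,t-1}(x)$.
> 2. Compute $U_t(x)=\max\{g(x,u):|u_j-\mu_{j,t-1}(x)|\le2\zeta_t(x)\text{ for all }j\}$.
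> 3. Query the first maximizer of $U_t$ and update all $J$ posteriors.

**Theorem 3.** *For every Lipschitz decomposition of Matérn-$\nu$ components, Algorithm 2 satisfies*
$$\mathbb ER_T\le C\,T^{\rho}\,(\log eT)^{J+3+2d/\nu}.$$

The exponent $\rho$ equals $1/2$ when $J=1$. For every $J$ it is strictly below the exponent $(\nu+d)/(2\nu+d)$ given by (1).

Near-optimal sets can now be large, since $g$ may be flat. We instead count the cells in which changing $F$ by at most $\Lambda$ would produce a winner. Because the confidence boxes are inflated by $\epsilon$, only $O((\Lambda/\epsilon)^J)$ such changes need to be considered. This is how $J$ enters the exponent.

### 6.4 Lower Bounds

**Theorem 4.**

*(a) Let $J=1$ and $\mathcal X=[0,1]^d$, and let $f=f_1$ be Matérn with $\nu<2$. Every algorithm has $\mathbb ER_T\ge c\sqrt T$.*

*(b) Let all components be Matérn-$\nu$. For every sufficiently large $T$, there are a finite $\mathcal X$ and a smooth $g:\mathbb R^J\to\mathbb R$ with $|\partial_jg|\le1$ for which every algorithm has $\mathbb ER_T\ge cT^\rho$.*

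Part (a) complements the known $\Omega(\sqrt T)$ bounds for smooth priors [12, 13, 20]. It does not cover $\nu=2$. Part (b) shows that Theorem 3 is optimal up to logarithms. It also shows that Theorem 2 fails for $J\ge2$ if Definition 2 is dropped.

## 7 Continuous Sample Space

Let $\mathcal X\subset[0,1]^d$ be compact and let $g$ be continuous. Take increasing finite sets $\mathcal X_n$ with dense union. Dominated convergence gives $\mathbb E[\max_{\mathcal X}f-\max_{\mathcal X_n}f]\le1/T$ for some $n$. Running either algorithm on $\mathcal X_n$ adds at most $1$ to the expected regret. Our constants do not depend on $\mathcal X_n$, so Theorems 2 and 3 hold on $\mathcal X$.

If $T$ is unknown, restarting with doubling horizons changes only the constants.

## 8 Conclusions

For the standard kernels, information gain overstates the cost of learning from decomposed feedback. Linear and responsive decompositions admit expected regret $O(\sqrt T)$. For general Lipschitz decompositions of equally smooth Matérn components, the optimal exponent is $(\nu+d)/(2\nu+d+d/J)$. We leave open the corresponding exponent for unequal smoothness, and the best dependence of the constants on $d$ and $J$.

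## 9 Appendix

Let $\bar\Delta=\max_x\Delta(x)$. Definition 1 gives $\bar\Delta\le1+2\sum_j\sup_{[0,1]^d}|f_j|$, so $\mathbb E\bar\Delta^2\le C$.

In the next two lemmas we fix $j$ and a finite $\alpha\in(0,\nu_j]$. We use $\alpha=\alpha_j$ for Proposition 1 and Theorem 2, and $\alpha=\nu$ for Theorem 3.

**Lemma 1.** *On any cube of side $r\le1$ we can write $f_j=P+Z$, where $P$ and $Z$ are centered and jointly Gaussian, $P$ is a polynomial of degree at most $\lfloor\alpha\rfloor$, and $\mathbb E\sup|Z|\le Cr^\alpha$.*

*Proof.* We have $\int_{|\omega|>z}S_j\le Cz^{-2\alpha}$ for all $z>0$. Summing over dyadic shells gives, for $0\le\eta<\alpha<n$,
$$\int_{|\omega|>1/r}|\omega|^{2\eta}S_j\le Cr^{2\alpha-2\eta},\qquad\int_{|\omega|\le1/r}|\omega|^{2n}S_j\le Cr^{2\alpha-2n}.\tag{2}$$

Split $f_j$ into its frequencies above and below $1/r$. By the first bound and (F1), with $\eta=\min(\alpha,1)/2$, the high-frequency part has expected sup-norm at most $Cr^\alpha$ on the cube.

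Let $n=\lfloor\alpha\rfloor+1$. By (F1) and the second bound for $n$ and $n+1$, each $n$-th order derivative of the low-frequency part has expected sup-norm at most $Cr^{\alpha-n}$. Let $P$ be the Taylor polynomial of degree $n-1$ of the low-frequency part. Taylor's theorem finishes the proof. ∎

**Lemma 2.** *Let $Y\subset\mathcal X$ lie in an $r$-cell, with $r^\alpha\le a$.*

*(i) Let $t$ be a bounded stopping time. If $Y$ is determined by $\mathcal F_t$ and $\sigma_{j,t}\le a$ on $Y$, then for all $\lambda\ge0$,*
$$\Pr\big(\max\nolimits_Y|f_j-\mu_{j,t}|>\lambda a\mid\mathcal F_t\big)\le Ce^{-c\lambda^2}.$$

*(ii) Suppose $\sigma_{j,t_0}\le La$ on $Y$, with $L\ge1$. For any sequence of queries, at most $Ca^{-2}\log(2L)$ rounds $t>t_0$ have both $x_t\in Y$ and $\sigma_{j,t-1}(x_t)>a$.*

*Proof.* By (F3) we may fix the design. Let $\Pi X=X-\mathbb E[X\mid\text{observations}]$, an orthogonal projection on Gaussian variables. The posterior error is $\Pi P+\Pi Z$. The variables $\Pi P(x)$ span a space of dimension at most $D\le C$. Jensen's inequality gives $\mathbb E\sup|\Pi Z|\le2\,\mathbb E\sup|Z|\le Ca$.

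(i) On $Y$ we have $\|\Pi P(x)\|_2\le a+\|\Pi Z(x)\|_2\le Ca$. Hence $\max_Y|\Pi P|\le Ca|\xi|$, with $\xi\sim N(0,I_D)$. The maximal error therefore has expectation at most $Ca$, and (F1) applies.

(ii) We may assume $a<1$. Write $\tau=\tau_j$ and $\eta^2=\frac12\tau^2\log(1+\tau^{-2})$. Split the cell into at most $C$ subcubes, on each of which Lemma 1 gives $\|Z(x)\|_2\le\eta a$.

Suppose $n$ of the counted rounds fall in one subcube. Let $\Sigma$ be the posterior covariance matrix at time $t_0$ of the $n$ queried values. Omitting observations only increases posterior variances. The chain rule for determinants therefore gives
$$\log\det(I+\tau^{-2}\Sigma)\ge n\log(1+a^2/\tau^2)\ge na^2\log(1+\tau^{-2}).$$

On the other hand, $\Sigma$ is the Gram matrix of vectors of norm at most $La$ lying within $\eta a$ of a space of dimension at most $D$. Projecting onto that space and its complement gives $\Sigma=\Sigma_1+\Sigma_2$ with both terms positive semidefinite and
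$$\operatorname{rank}\Sigma_1\le D,\qquad \operatorname{tr}\Sigma_1\le nL^2a^2,\qquad \operatorname{tr}\Sigma_2\le n\eta^2a^2.$$
Thus
$$\log\det(I+\tau^{-2}\Sigma)\le D\log(1+nL^2a^2/\tau^2)+n\eta^2a^2/\tau^2.$$
For $y=na^2$, the two bounds give $y\le C\log(1+y/\tau^2)+C\log L$. Hence $y\le C\log(2L)$. ∎

**Bump functions.** For an $r$-cell $Q=c_Q+r[0,1)^d$, write $3Q=c_Q+r[-1,2)^d$. Every point lies in at most $3^d$ of the sets $3Q$.

Fix a smooth $\phi:\mathbb R^d\to[0,1]$ that equals $1$ on $[0,1]^d$ and is supported in $(-1,2)^d$. Let $\phi_Q(x)=\phi((x-c_Q)/r)$. If $S\asymp(1+|\omega|)^{-2\nu-d}$, then
$$\|\phi_Q\|^2\asymp r^d\int|\hat\phi(\omega)|^2(1+|\omega|/r)^{2\nu+d}\,d\omega\asymp r^{-2\nu}.\tag{3}$$

## 10 Proof of Theorem 1

**Lemma 3.** *Let $W$ be a centered stationary GP with spectral density $S$. Assume one of the following:*

- *(A) $S\asymp(1+|\omega|)^{-2\alpha-d}$;*
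- *(B) $\alpha=2$ and $S$ is bounded below on bounded sets.*

*Let $Y\subset[0,1]^d$ be finite and nonempty, and let $G(x,\cdot)$ be strictly increasing for each $x\in Y$. Call $x\in Y$ an $\epsilon$-contender if*
$$G(x,W(x)+\epsilon)\ge\max\nolimits_{y\in Y}G(y,W(y)).$$
*Let $N(r,\epsilon)$ be the number of $r$-cells containing an $\epsilon$-contender. Then*
$$\mathbb EN(r,\epsilon)\le C(1+\epsilon/r^\alpha)^{d/\alpha},$$
*where $C$ depends only on $d$, $\alpha$ and the stated bounds on $S$.*

*Proof.* Let $A=\sup_{0<r\le1}\mathbb EN(r,r^\alpha)$, so that $1\le A\le|Y|<\infty$. For $L\ge1$,
$$\mathbb EN(r,Lr^\alpha)\le3^dL^{d/\alpha}A.\tag{4}$$
To see this, put $r'=L^{1/\alpha}r$. If $r'\le1$, each $r'$-cell meets at most $(3r'/r)^d$ cells of side $r$. If $r'>1$, the total number of $r$-cells is at most $2^dL^{d/\alpha}$.

It therefore suffices to prove $A\le C$. Let $\hat x(W)$ be the first maximizer of $G(y,W(y))$ in a fixed ordering of $Y$.

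*Case (A).* Let $u_Q=\phi_Q/\|\phi_Q\|$. By (3), $u_Q=\theta r^\alpha\phi_Q$ with $c\le\theta\le C$. Write $W=\xi_Qu_Q+W_Q^\perp$ as in (F2), and let $s=2/\theta$.

Adding $su_Q$ raises $W$ by $2r^\alpha$ on $Q$ and leaves it unchanged outside $3Q$. So if $Q$ contains an $r^\alpha$-contender, then $\hat x(W+su_Q)\in3Q$. By (F2), for any integer $n_0\ge1$,
$$\begin{aligned}\mathbb EN(r,r^\alpha)&\le\sum_Q\mathbb E\big[\mathbf 1\{\hat x(W)\in3Q\}e^{s\xi_Q}\big]\\&\le3^de^{sn_0}+\sum_{n\ge n_0}e^{s(n+1)}\sum_Q\Pr\big(\hat x(W)\in3Q,\ \xi_Q\in[n,n+1)\big).\end{aligned}\tag{5}$$

Fix $W_Q^\perp$. Suppose that for some $\xi\in[n,n+1)$, the function $W_1=W_Q^\perp+\xi u_Q$ has $\hat x(W_1)\in3Q$. For every $\xi'\in[0,1]$, the function $W_0=W_Q^\perp+\xi'u_Q$ satisfies
$$W_0\le W_1\le W_0+(n+1)\theta r^\alpha.$$
By monotonicity of $G$, the point $\hat x(W_1)$ is then an $(n+1)\theta r^\alpha$-contender for $W_0$.

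We have $\Pr(\xi_Q\ge n)\le e^{-n^2/2}$ and $\Pr(\xi_Q\in[0,1])>1/3$. Integrating over $W_Q^\perp$ gives
$$\Pr\big(\hat x(W)\in3Q,\ \xi_Q\in[n,n+1)\big)\le3e^{-n^2/2}\Pr\big(3Q\text{ contains an }(n+1)\theta r^\alpha\text{-contender}\big).$$

By (4), the sum of the right side over $Q$ is at most $Ce^{-n^2/2}n^{d/\alpha}A$. Substitute this in (5) and take the supremum over $r$:
$$A\le3^de^{Cn_0}+CA\sum_{n\ge n_0}n^{d/\alpha}e^{Cn-n^2/2}.$$
For a large constant $n_0$, the last term is at most $A/2$. Since $A$ is finite, $A\le C$.

*Case (B).* Choose a real Schwartz function $\psi$ with compactly supported Fourier transform and $\psi\ge1$ on $[0,1]^d$. A suitable dilation of any such function with $\psi(0)=2$ will do. The space
$$H=\operatorname{span}\{\psi,\ x_1\psi,\dots,x_d\psi,\ |x|^2\psi\}$$
lies in the RKHS. Let $\xi\sim N(0,I_{d+2})$ be the coordinates that (F2) attaches to an orthonormal basis of $H$.

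The function $h_Q(x)=\big((d+2)r^2-|x-c_Q|^2\big)\psi(x)$ belongs to $H$ and has norm at most $C$. Within $[0,1]^d$, it is at least $2r^2$ on $Q$ and nonpositive outside the ball $B_Q$ of radius $r\sqrt{d+2}$ about $c_Q$. So if $Q$ contains an $r^2$-contender, then $\hat x(W+h_Q)\in B_Q$. The balls have bounded overlap, and (F2) gives
$$\mathbb EN(r,r^2)\le\sum_Q\mathbb E\big[\mathbf 1\{\hat x(W)\in B_Q\}e^{C|\xi|}\big]\le C.\qquad∎$$

*Proof of Theorem 1.* Partition $\mathcal X_{j,m}$ into at most $2J$ sets $Y$ according to the pair $(i,s)$ in Definition 2. Fix one of them and condition on all components other than $f_i$.

With $W=sf_i$, we have $f(x)=G(x,W(x))$ on $Y$, where $G(x,\cdot)$ increases at rate at least $2^{-m}/\kappa$. Every point of $\mathcal X^\epsilon\cap Y$ is therefore a $\kappa2^m\epsilon$-contender.

Apply Lemma 3 with $\alpha=\alpha_i$, using (A) if $\nu_i\le2$ and (B) otherwise. The theorem follows because $r^{\alpha_i}\ge r^{\alpha_j}$ and $d/\alpha_i\le p$. ∎

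## 11 Proofs of Proposition 1 and Theorem 2

*Proof of Proposition 1.* The confidence argument of [14, Lemmas 5.1 and 5.2], as adapted in [17], shows that with probability at least $1-\delta$, for all $t\le T$,
$$\Delta(x_t)\le2\Big(\beta_t\sum\nolimits_jb_j(x_t)^2\sigma_{j,t-1}^2(x_t)\Big)^{1/2}\le2\sqrt{J\beta_T}\,z_t,$$
where $z_t=\max_jb_j(x_t)\sigma_{j,t-1}(x_t)$. By Cauchy–Schwarz, the complementary event contributes at most $CT\sqrt\delta\le C\sqrt T$ to $\mathbb ER_T$.

On the confidence event, rounds with $z_t\le T^{-1/2}$ contribute at most $C\sqrt{\beta_TT}$. Every other round has $z_t\in(v,2v]$ for a dyadic $v\in(T^{-1/2}/2,\,1/2]$. Put $\epsilon=4\sqrt{J\beta_T}\,v$. Then for some $j$ and $m$,
$$x_t\in\mathcal X^\epsilon\cap\mathcal X_{j,m},\qquad \sigma_{j,t-1}(x_t)>a:=2^{m-1}v.$$
In particular $a<1$.

By Theorem 1, the set $\mathcal X^\epsilon\cap\mathcal X_{j,m}$ meets at most $C\beta_T^{p/2}$ cells of side $a^{1/\alpha_j}$ in expectation. By Lemma 2(ii) with $t_0=0$ and $L=1/a$, each cell accounts for at most $Ca^{-2}\log(eT)$ such rounds.

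Summing over $j$ and $m$, level $v$ contributes at most $C\beta_T^{(p+1)/2}v^{-1}\log(eT)$. Now sum over $v$ and use $\log(eT)\le C\beta_T$. ∎

*Proof of Theorem 2.* Put $a_{l,m}=2^{m-1}v_l/m$. Let $N_{l,j,m}$ be the number of cells of side $\min(1,a_{l,m})^{1/\alpha_j}$ that meet $A_l\cap\mathcal X_{j,m}$.

If phase $l$ is completed at time $t$, then $\sigma_{j,t}\le a_{l,m}$ on $A_l\cap\mathcal X_{j,m}$. We say that a completed phase *fails at $(j,m)$* if
$$\max_{A_l\cap\mathcal X_{j,m}}|f_j-\mu_{j,t}|>\frac{m\lambda_la_{l,m}}J=\frac{2^{m-1}\epsilon_l}J.$$
Let $\mathcal G_l$ be the event that phases $0,\dots,l-1$ are completed without any failure.

*Step 1: surviving points.* A phase that does not fail ends with $|f-\mu_t|\le\epsilon_l$ on $A_l$. If $x^*\in A_l$, then $x^*$ survives and every survivor has gap at most $4\epsilon_l$. By induction, $x^*\in A_l\subset\mathcal X^{8\epsilon_l}$ on $\mathcal G_l$ for $l\ge1$. Hence
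$$\mathbb E[N_{l,j,m}\mathbf 1_{\mathcal G_l}]\le C(m\lambda_l)^p.\tag{6}$$
For $l\ge1$ and $a_{l,m}\le1$, this is Theorem 1. For $a_{l,m}>1$ the count is at most $2^d$. For $l=0$ the bound holds deterministically, since $a_{0,m}\ge1/\lambda_0$.

*Step 2: phase lengths.* Let $n_l$ be the number of queries in phase $l$. Each of them has $x_t\in A_l\cap\mathcal X_{j,m}$ and $\sigma_{j,t-1}(x_t)>a_{l,m}$ for some $j$ and $m$.

At the start of the phase, the posterior standard deviation of $f_j$ on this set is at most $2\lambda_la_{l,m}$. For $l\ge1$ this follows from $v_{l-1}\le2v_l$, and for $l=0$ from $\lambda_0a_{0,m}\ge1$. Lemma 2(ii) gives
$$n_l\le C\sum_{j,m}N_{l,j,m}\,\lambda_l\,a_{l,m}^{-2}\le C\,4^l\lambda_l^3\sum_{j,m}m^24^{-m}N_{l,j,m}.$$
By (6), $\mathbb E[n_l\mathbf 1_{\mathcal G_l}]\le C4^l\lambda_l^{p+3}$. Also, $n_0\le C\lambda_0^{p+3}$ always.

*Step 3: failures.* The event $\mathcal G_l$ depends on $f$, but $N_{l,j,m}$ is determined by the history. We therefore split according to whether $N_{l,j,m}$ exceeds a threshold $M$. Above the threshold we use (6) and Markov's inequality. Below it we drop $\mathcal G_l$ and apply Lemma 2(i) to each cell. This gives
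$$\Pr\big(\mathcal G_l,\ \text{phase }l\text{ fails at }(j,m)\big)\le\frac{C(m\lambda_l)^p}M+CMe^{-cm^2\lambda_l^2}.$$
Take $M=e^{cm^2\lambda_l^2/2}$ and sum over $j$ and $m$. With a smaller $c$,
$$\Pr(\mathcal G_l,\ \text{phase }l\text{ fails})\le Ce^{-c\lambda_l^2}.$$

*Step 4: summation.* Let $D_0=\bar\Delta$, and let $D_l=8\epsilon_l$ for $l\ge1$. The sets $A_l$ are nested. So on $\mathcal G_l$, every query from phase $l$ onward has gap at most $D_l$, whatever happens later. Therefore
$$R_T\le\sum_{l=0}^KD_l\mathbf 1_{\mathcal G_l}\big(n_l+T\,\mathbf 1\{\text{phase }l\text{ fails}\}\big)+4\epsilon_KT.$$

Take expectations, using Cauchy–Schwarz for a failure of phase $0$. Since $2^l=2^{K+1-\lambda_l}$ and $\sqrt T\le2^K\le2\sqrt T$,
$$\begin{aligned}\mathbb ER_T&\le C\sum_{l=0}^K\big(2^l\lambda_l^{p+3}+T2^{-l}e^{-c\lambda_l^2}\big)+4\sqrt T\\&\le C\sqrt T\sum_{n\ge1}\big(2^{-n}n^{p+3}+2^ne^{-cn^2}\big)\le C\sqrt T.\qquad∎\end{aligned}$$

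## 12 Proof of Theorem 3

Let $\epsilon$ and $\lambda$ be as in Algorithm 2. Note that $T^{-1/2}\le\epsilon\le1$. Define
$$f^{[z]}(x)=\max\{g(x,u):\|u-F(x)\|_\infty\le z\}.$$
Call $x$ a *$\Lambda$-challenger* if $f^{[\Lambda]}(x)\ge f^{[\epsilon]}(y)$ for all $y\in\mathcal X$, with strict inequality whenever $y$ precedes $x$.

**Lemma 4.** *Let $\Lambda\ge\epsilon$ and $r=\min(1,\lambda\Lambda)^{1/\nu}$. The expected number of $r$-cells containing a $\Lambda$-challenger is at most $C(\Lambda/\epsilon)^J$.*

*Proof.* We may assume $r<1$. Let $\tilde x(F)$ be the first maximizer of $f^{[\epsilon]}$. The set $\mathcal Z=\epsilon\mathbb Z^J\cap[-\Lambda,\Lambda]^J$ has at most $(3\Lambda/\epsilon)^J$ elements.

Suppose $x\in Q$ is a challenger, and let $u$ attain $f^{[\Lambda]}(x)$. Choose $z\in\mathcal Z$ with $\|u-F(x)-z\|_\infty\le\epsilon$, and replace $F$ by $F+z\phi_Q$. The new value of $f^{[\epsilon]}$ at $x$ is at least $g(x,u)$, and its values outside $3Q$ are unchanged. So each $y\notin3Q$ either has a smaller value than $x$, or has the same value and comes later. Hence $\tilde x(F+z\phi_Q)\in3Q$.

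By (3), the shift $z\phi_Q$ has norm $s\le C\Lambda r^{-\nu}=C/\lambda$ in the product RKHS. Apply (F2) in this one direction, and split according to whether $\xi\le\lambda+s$:
$$\Pr\big(\tilde x(F+z\phi_Q)\in3Q\big)\le e^{s(\lambda+s)}\Pr\big(\tilde x(F)\in3Q\big)+e^{-\lambda^2/2}.$$

The sum over $Q$ is at most $C+(2/r)^de^{-\lambda^2/2}$. This is bounded, because $r^\nu\ge T^{-1/2}$ and $\lambda=\log(eT)$. Summing over $z\in\mathcal Z$ finishes the proof. ∎

*Proof of Theorem 3.*

*Step 1: confidence.* Consider every $t\le T$, every $j$, every $a=2^i\epsilon/\lambda<2$ with integer $i\ge0$, and every cell $Q$ of side $\min(1,a)^{1/\nu}$. Apply Lemma 2(i), with deviation $\lambda a/2$, to the set $\{x\in Q\cap\mathcal X:\sigma_{j,t-1}(x)\le a\}$.

There are at most $CT^C$ such sets, and each bound fails with probability at most $Ce^{-c\lambda^2}$. So all of them hold on an event $\mathcal E$ of probability at least $1-C/T^2$. By Cauchy–Schwarz, the complement contributes at most $C$ to $\mathbb ER_T$.

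For a given $x$, take the smallest such $a$ with $a\ge\sigma_{j,t-1}(x)$. This shows that $|f_j(x)-\mu_{j,t-1}(x)|\le\zeta_t(x)$ on $\mathcal E$. Consequently
$$f^{[\epsilon]}(x)\le U_t(x)\le f^{[3\zeta_t(x)]}(x)\qquad\text{for all }x\text{ and }t\le T.$$
Since $x_t$ is the first maximizer of $U_t$, it is a $3\zeta_t(x_t)$-challenger. Also $\Delta(x_t)\le3J\zeta_t(x_t)$.

*Step 2: counting.* Work on $\mathcal E$ and put $q=d/\nu$. Rounds with $\zeta_t(x_t)\le2\epsilon$ contribute at most $6JT\epsilon=6JT^\rho$.

Every other round has $\max_j\sigma_{j,t-1}(x_t)\in(a,2a]$ for a dyadic $a\in(\epsilon/(2\lambda),\,1/2]$. There are at most $C\lambda$ such values of $a$. At level $a$, the point $x_t$ is a $12\lambda a$-challenger with gap at most $12J\lambda a$.

Subdivide the cells of Lemma 4, and compare with the total number of cells. The expected number of cells of side $a^{1/\nu}$ containing such a challenger is then at most
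$$C\min\{\lambda^{J+2q}(a/\epsilon)^J,\ a^{-q}\}.$$
By Lemma 2(ii) with $t_0=0$ and $L=1/a$, each cell accounts for at most $C\lambda a^{-2}$ rounds at this level. Therefore
$$\mathbb ER_T\le CT^\rho+C\lambda^{J+2q+3}\,\sup_{a>0}\ a^{-1}\min\{(a/\epsilon)^J,\ a^{-q}\}.$$

The function $a^{-1}(a/\epsilon)^J$ is nondecreasing and $a^{-1-q}$ is decreasing. They meet at $a_*=T^{-1/(2+q+q/J)}$, where both equal $T^\rho$. ∎

## 13 Proof of Theorem 4

### 13.1 Part (a)

Let $D_rf(x)=2f(x)-f(x+re_1)-f(x-re_1)$, where $f$ is defined on all of $\mathbb R^d$.

*Step 1: the peak is not too sharp.* We claim that
$$\Psi(r):=\mathbb E|D_rf(x^*)|\le Cr^\nu\qquad(0<r\le1).\tag{7}$$

Put $\chi(\omega)=\frac12\sin^4(r\omega_1/2)$. Write $f=f'+f''$, where $f'$ and $f''$ are independent with spectral densities $(1-\chi)S_1$ and $\chi S_1$.

Since $\chi\le1/2$, Lemma 3(A) applies to $f'$ with constants uniform in $r$. Since $\chi\le\min(1,r^4|\omega|^4)$ and $\nu<2$, (2) and (F1) give, on each $r$-cell $Q$,
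$$\Pr\big(\sup\nolimits_Q|f''|>zr^\nu\big)\le Ce^{-cz^2}.$$

On $[0,1]^d$ define $\Gamma=\max f'-f'$ and $V=\sup(|f''|-\Gamma/2)\ge0$. First let the maximum and the supremum range over a finite subset only. Group its points by the integer $L\ge1$ with $L-1\le\Gamma/r^\nu<L$. Lemma 3 and independence give
$$\Pr(V>zr^\nu)\le\sum_{L\ge1}CL^{d/\nu}e^{-c(z+(L-1)/2)^2}\le Ce^{-cz^2}.$$
So $\mathbb EV\le Cr^\nu$. Continuity and Fatou's lemma extend this bound to the whole cube.

Comparing $x^*$ with a maximizer of $f'$ gives $\Gamma(x^*)\le2V+\Gamma(x^*)/2$. Hence $\Gamma(x^*)\le4V$ and $|f''(x^*)|\le3V$.

The operator $D_r^2$ has Fourier multiplier $32\chi$. So the centered field $f''-D_r^2f/32$ is uncorrelated with $f$, and hence independent of it. Conditional Jensen gives
$$\mathbb E|D_r^2f(x^*)|\le32\,\mathbb E|f''(x^*)|\le Cr^\nu.$$

We finish as in Marchaud's classical inequality. The identity $D_r^2=4D_r-D_{2r}$ gives $\Psi(r)\le\Psi(2r)/4+Cr^\nu$. Iterate until the argument lies in $(1,2]$, where $\Psi\le C$. This yields
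$$\Psi(r)\le Cr^2+Cr^\nu\sum\nolimits_{i\ge0}2^{i(\nu-2)},$$
which proves (7).

*Step 2: a nearby rival exists.* Adding a tall smooth bump supported in $[1/4,3/4]^d$ puts all maximizers in that set with positive probability. By (F2), $\Pr(x^*\in[1/4,3/4]^d)=2p_0$ for some constant $p_0>0$.

Set $r=T^{-1/(2\nu)}/4$. By (7) and Markov's inequality, there is a constant $C_1$ such that, with probability at least $p_0$, both $x^*\in[1/4,3/4]^d$ and $D_rf(x^*)\le C_1r^\nu$. In that case the two points $x^*\pm re_1$ lie in the domain and have gap at most $C_1r^\nu$. At least one of them is at distance at least $r$ from $x_t$. So the event
$$\mathcal E_t=\{\exists x\in[0,1]^d:\ |x-x_t|\ge r,\ f(x)\ge f(x_t)-C_1r^\nu\}$$
has probability at least $p_0$.

*Step 3: the learner cannot exclude the rival.* Condition on $\mathcal F_{t-1}$ and $x_t$. Let $h$ be a rescaled smooth bump with $0\le h\le h(x_t)=(C_1+1)r^\nu$ that vanishes where $|x-x_t|\ge r$. By (F3) and the computation in (3), its squared posterior norm is at most $C+CTr^{2\nu}\le C$.

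On $\mathcal E_t$, the point $x_t$ has gap at least $r^\nu$ for the function $f-h$. By (F2) and Cauchy–Schwarz,
$$\Pr(\mathcal E_t\mid\mathcal F_{t-1},x_t)\le C\,\Pr\big(\Delta(x_t)\ge r^\nu\mid\mathcal F_{t-1},x_t\big)^{1/2}.$$
Jensen's inequality gives $\Pr(\Delta(x_t)\ge r^\nu)\ge cp_0^2$ for every $t\le T$. Hence $\mathbb ER_T\ge cTr^\nu\ge c\sqrt T$. ∎

### 13.2 Part (b)

*Step 1: the instance.* Let $q=d/\nu$, $a=T^{-1/(2+q+q/J)}$ and $r=a^{1/\nu}$. Take
$$\mathcal X=r\mathbb Z^d\cap[0,1]^d,\qquad M=|\mathcal X|\asymp a^{-q},\qquad g(u)=-\operatorname{dist}_\infty(u,a\mathbb Z^J).$$
Mollifying $g$ with uniform error at most $1/T$ keeps $|\partial_jg|\le1$ and changes $R_T$ by at most $2$. It therefore suffices to treat this $g$.

For any $v\in\mathbb R^{\mathcal X}$, orthogonality of exponentials on $[-\pi/r,\pi/r]^d$ gives the standard bound
$$\sum_{x,y}v_xv_yk_j(x,y)\ge(2\pi/r)^d|v|^2\min_{[-\pi/r,\pi/r]^d}S_j\ge\theta^2a^2|v|^2,$$
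for a constant $\theta>0$. So we may write $F(x)=F'(x)+\theta a\xi_x$, where the $\xi_x\sim N(0,I_J)$ are independent of each other and of $F'$. We condition on $F'$ from now on. The vectors $F(x)$ are then independent.

*Step 2: good and bad values.* Let $L_x=-f(x)$, and let $o_x\in a\mathbb Z^J$ be a lattice point nearest to $F'(x)$. The density of $F(x)$ is at least $ca^{-J}$ on $o_x+[-a,a]^J$. Its density modulo $a\mathbb Z^J$ is at most $Ca^{-J}$.

Choose $\epsilon=c_0aM^{-1/J}$, with the constant $c_0\le1/16$ so small that $\Pr(L_x\le2\epsilon)\le1/(2M)$. Define
$$\Omega_x=\{2\epsilon<\min\nolimits_{y\ne x}L_y\le a/8\},\qquad G_x=o_x+[-\epsilon,\epsilon]^J,\qquad H_x=o_x+[a/4,a/2]^J.$$
For large $T$ we have $\Pr(\Omega_x)\ge1/2-(1-c)^{M-1}\ge1/4$. Moreover, $\Pr(F(x)\in G_x)\ge c/M$ and $\Pr(F(x)\in H_x)\ge c$.

Let $n_x$ be the number of queries at $x$, and put
$$\bar n_x=\mathbb E[n_x\mid\Omega_x,\ F(x)\in H_x],\qquad\pi_x=\Pr(n_x\le T/2\mid\Omega_x,\ F(x)\in G_x).$$
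On $\Omega_x\cap\{F(x)\in H_x\}$, each query at $x$ costs at least $a/8$. On $\Omega_x\cap\{F(x)\in G_x\}$, each query elsewhere costs at least $\epsilon$, and these latter events are disjoint for different $x$. Hence
$$\mathbb ER_T\ge ca\sum_x\bar n_x,\qquad\mathbb ER_T\ge\frac{cT\epsilon}M\sum_x\pi_x.\tag{8}$$

*Step 3: testing.* Fix $F(y)$ for all $y\ne x$. Let $P_u$ be the law of the history when $F(x)=u$. For $u\in G_x$ and $u'\in H_x$, the divergence decomposition [9, Lemma 15.1] gives
$$\mathrm{KL}(P_{u'},P_u)=\mathbb E_{u'}[n_x]\sum_j\frac{(u_j-u_j')^2}{2\tau_j^2}\le Ca^2\,\mathbb E_{u'}n_x.$$
The Bretagnolle–Huber inequality [9, Theorem 14.2] states that $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P,P')}$. It yields
$$P_{u'}(n_x>T/2)+P_u(n_x\le T/2)\ge\tfrac12-Ca^2\,\mathbb E_{u'}n_x.$$
Since $Ta^2\ge1$, Markov's inequality bounds the first term by $2a^2\,\mathbb E_{u'}n_x$.

Average over $u\in G_x$, over $u'\in H_x$, and over the other values given $\Omega_x$. This gives $Ca^2\bar n_x+\pi_x\ge1/2$. Summing over $x$ and using (8),
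$$\mathbb ER_T\ge c\min\{M/a,\ T\epsilon\}\ge ca^{-1-q}=cT^\rho.$$
The constants do not depend on $F'$, so the bound also holds unconditionally. ∎
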